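# A Short Finiteness Proof for the Network Penalty Method

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Gamble, Conn and Pulleyblank showed that their network penalty algorithm is finite, from any starting basis, when degenerate pivots follow a modification of Cunningham's rule. We give a short proof of this theorem. One cut identity shows that the rule is a ratio test without ties for a single integer flow, whose cost therefore falls at every degenerate pivot. We use two conventions implicit in the original work: capacities are positive, and an edge at a bound blocks a pivot only if the pivot would push it outside its bounds. Examples show that the theorem fails without either one.

## 1. Introduction

Let $A$ be the incidence matrix of a connected directed graph $G$. The minimum cost network flow problem is

$$\text{(NFP)}\qquad \text{minimize } cx \quad\text{subject to } Ax=b,\quad 0\le x\le u .$$

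Gamble, Conn and Pulleyblank [9], building on Conn [4] and Bartels [3], solve it by moving the bounds into the objective as penalties and pivoting among bases that need not be feasible. Cunningham's anti-cycling rule [5] requires a strongly feasible basis, which their algorithm cannot maintain. They therefore introduce a modified rule, MCR, which carries an auxiliary flow $w$ and can be started at any basis. Their main theorem [9, Theorem 3] is that the penalty algorithm with MCR is finite.

The work in their proof lies in [9, Theorem 1], which follows Cunningham's argument. It first shows, in two cases, that a property called semi-strong feasibility is preserved. It then shows, again in two cases, that either the cost of $w$ or the sum of the dual variables decreases. We know of no other proof for MCR.

Our proof has one case and one decreasing quantity. It does not use semi-strong feasibility or dual variables, and it never examines how a pivot reorients the tree.

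The underlying idea, perturbation, is old. The flow $w$ is a virtual perturbation in the sense of Wolfe [12]; see Fourer [8] for degeneracy in general piecewise-linear programs. The flow $z$ below, which gives every non-root vertex one extra unit of demand, is the classical perturbation associated with strongly feasible bases; see Cunningham [5], Orlin [11], and Ahuja, Magnanti and Orlin [1]. For such bases the leaving-edge rule is usually verified by cutting the cycle into segments and treating degenerate and non-degenerate pivots separately [2, pp. 424–425], [10, Lemma 5]. Our contribution is to merge the two perturbations into one integer flow, and to identify the whole of MCR with the ratio test for that flow by the single identity (1).

Section 2 contains the proof, together with its consequence for the Network Simplex method. Section 3 describes the penalty function. Section 4 gives a brief proof of the remaining theorem of [9], which is not needed for finiteness. Section 5 deduces the main theorem, and Section 6 contains the examples. Theorems 1–3 are numbered as in the report [9], which is the version we follow.

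We finish this section with notation. The graph $G$ has $n$ vertices, one of which is a fixed *root* $r$. The entry $(Ax)_v$ is the inflow of $x$ at $v$ minus its outflow, and $\sum_v b_v=0$. Throughout, $0<u_j\le\infty$; an edge of capacity zero can be deleted from (NFP). A cycle with a direction of traversal has an *incidence vector* $p$, equal to $1$ on its forward edges, $-1$ on its backward edges and $0$ elsewhere, so that $Ap=0$. We use the elementary fact that a flow $x$ vanishing off a given spanning tree is determined by $Ax$.

## 2. Network Simplex Method

A *basis* is a partition $(T,L,U)$ of the edges in which $T$ is a spanning tree and the edges of $U$ have finite capacity. Its *basic solution* is the unique $x$ with $Ax=b$, $x_j=0$ on $L$, and $x_j=u_j$ on $U$.

For $e\notin T$, let $C$ be the cycle in $T+e$, directed so that $e$ is forward if $e\in L$ and backward if $e\in U$. Let $p$ be its incidence vector. We always traverse $C$ from its *apex*, the vertex of $C$ nearest to $r$ in $T$. A *pivot* replaces $x$ by $x+\Theta p$, where $\Theta\ge0$, and replaces $T$ by $T+e-f$. Here $f$ is an edge of $C$ whose new flow is at a bound, and $f$ joins $L$ or $U$ accordingly. The pivot is *degenerate* if $\Theta=0$.

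An edge $j$ of $C$ is *blocking* if it is backward with $x_j=0$, or forward with $x_j=u_j$. Since $u_e>0$, the entering edge is never blocking.

The Network Simplex method starts from a basis with $0\le x\le u$. It repeatedly chooses any $e$ with $cp<0$ and takes the largest feasible step $\Theta$, with $f$ an edge that limits the step. It stops if there is no such $e$ or if the step is unlimited. In a degenerate pivot the candidates for $f$ are the blocking edges, and the following rule of [9] chooses among them.

**The rule MCR.** At the start of a sequence of degenerate pivots, set

$$w_j=\begin{cases}1&\text{if } j\in T,\ x_j\le 0,\text{ and } j \text{ is directed towards } r \text{ in } T,\\ -1&\text{if } j\in T,\ x_j\ge u_j,\text{ and } j \text{ is directed away from } r\text{ in } T,\\ 0&\text{otherwise.}\end{cases}$$

At each pivot of the sequence:

1. Let $\lambda$ be the minimum of $-p_jw_j$ over the blocking edges $j$.
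2. Let $f$ be the first blocking edge of $C$ that attains this minimum.
3. Replace $w$ by $w+\lambda p$.

The following lemma does not require $x$ to be feasible, so it serves for both algorithms.

**Lemma.** *Let $d$ be any cost vector. Starting from any basis, consider a sequence of degenerate pivots, each having $dp<0$ and leaving edge chosen by MCR. Then no spanning tree occurs twice.*

**Proof.** The flow $x$ is fixed. Reverse every edge with $x_j=u_j$, replacing $x_j,d_j,w_j$ by $u_j-x_j,-d_j,-w_j$ and adjusting $b$. This affects neither $dp$ nor the choices made by MCR, so we may assume that no edge has $x_j=u_j$. Call $j$ *empty* if $x_j=0$. The blocking edges are now the empty backward edges of $C$, and $f$ is the first of them at which $w$ is least.

Let $z$ be the flow on the current tree $T$ that sends one unit from $r$ to each other vertex. For $j\in T$ we have $1\le|z_j|\le n-1$, with $z_j>0$ exactly when $j$ is directed away from $r$. Put

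$$q=nw+z .$$

Each pivot preserves $Aw$, keeps $w$ integral, and makes $w_f=0$. Hence $q$ vanishes off $T$ and $Aq$ never changes, so $q$ is determined by $T$. It is therefore enough to show that $dq$ decreases at every pivot. We prove this by induction, together with the statement

$$q_j>0\quad\text{for every empty edge } j\in T. \tag{$*$}$$

Initially $(*)$ holds, since such an edge has $q_j=z_j$ if it is directed away from $r$, and $q_j=n-|z_j|$ otherwise.

Now consider a pivot, and let $i$ and $j$ be blocking edges with $i$ before $j$ on $C$. Deleting both from $T+e$ leaves two components. One contains the apex, and hence $r$. Let $S$ be the vertex set of the other. As $i$ and $j$ are backward, $i$ is directed out of $S$ and $j$ is directed into $S$. No other edge of $T+e$ has exactly one end in $S$, and $z$ delivers $|S|$ units to $S$. Thus $z_j-z_i=|S|$, that is,

$$q_j-q_i=n(w_j-w_i)+|S|,\qquad 0<|S|<n. \tag{1}$$

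Since $w$ is integral, $q_i<q_j$ if $w_i\le w_j$, and $q_i>q_j$ otherwise. So $f$ is the *unique* blocking edge at which $q$ is least, and $q_f>0$ by $(*)$.

The flow $q'=q+q_fp$ vanishes off $T+e-f$ and satisfies $Aq'=Aq$, so it is the new value of $q$. It satisfies $(*)$, because $q'_e=q_f>0$, and the only empty edges on which $q$ decreases are the blocking ones, where $q'_j=q_j-q_f>0$ for $j\ne f$. Finally, $dq'=dq+q_f\,dp<dq$. □

**Theorem 1.** *With positive capacities, the Network Simplex method is finite from any feasible basis, provided that MCR is used during each sequence of degenerate pivots.*

**Proof.** A non-degenerate pivot lowers $cx$, which depends only on the basis, so there are finitely many such pivots. By the Lemma with $d=c$, each sequence of degenerate pivots is finite. □

## 3. Penalty Function Methods

For $\alpha>0$, the penalty method works on the solutions of $Ax=b$ with the objective

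$$\Phi_\alpha(x)=cx+\alpha\sum_j\max(0,-x_j)+\alpha\sum_j\max(0,x_j-u_j).$$

The *current costs* at $x$ are

$$c'_j=\begin{cases}c_j-\alpha&\text{if }x_j<0,\\ c_j&\text{if }0\le x_j\le u_j,\\ c_j+\alpha&\text{if }x_j>u_j.\end{cases}$$

Consider the ray $x+\theta p$, $\theta\ge0$, given by a pivot cycle $C$. Record a *breakpoint* $\theta>0$ for each edge of $C$ and each bound that this edge reaches at $\theta$. Record a breakpoint $0$ for each blocking edge. Breakpoints are counted with multiplicity.

The term of $\Phi_\alpha$ belonging to edge $j$ has slope $c'_jp_j$ along the ray, plus $\alpha$ for each breakpoint of $j$ already passed. Hence, at every $\theta>0$ that is not a breakpoint,

$$\frac{d}{d\theta}\,\Phi_\alpha(x+\theta p)=c'p+\alpha\cdot(\text{number of breakpoints less than }\theta). \tag{2}$$

An edge that starts at a bound and moves into its feasible interval keeps the cost $c_j$, so it contributes no breakpoint at $0$. This is the treatment of degeneracy laid down in [9, §3]. The formulas of [9, §5, Step 5] must be read accordingly, as Example 1 shows.

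## 4. Early Termination Condition

Let $y$ be vertex numbers such that $\bar c=c'-yA$ vanishes on $T$. For the cycle of a nonbasic edge $e$ we have $c'p=\bar cp=p_e\bar c_e$. The basis is *dual feasible* if $c'p\ge0$ for all these cycles, that is, if $\bar c\ge0$ on $L$ and $\bar c\le0$ on $U$. The next result is proved in [9] by decomposing flows into cycles. It also follows from the usual weak duality computation.

**Theorem 2.** *If $x$ is the basic solution of a dual feasible basis, then $\Phi_\alpha(\tilde x)\ge\Phi_\alpha(x)$ for every feasible solution $\tilde x$ of (NFP).*

**Proof.** Since $A\tilde x=Ax$ and $0\le\tilde x\le u$, we have $c'(\tilde x-x)=\bar c(\tilde x-x)\ge0$. With $K=\alpha\sum_{j:\,x_j>u_j}u_j$, the bounds on $\tilde x$ also give $(c'-c)\tilde x\le K$. Therefore

$$\Phi_\alpha(\tilde x)=c\tilde x\ge c'\tilde x-K\ge c'x-K=\Phi_\alpha(x).\qquad\square$$

## 5. Network Penalty Algorithm

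Fix $\alpha>0$. The algorithm of [9] is as follows.

1. Take any basis, and compute its basic solution $x$.
2. Compute the current costs $c'$. If the basis is dual feasible, stop. Otherwise choose any nonbasic edge $e$ whose cycle has $c'p<0$, and put $N=\lceil |c'p|/\alpha\rceil$.
3. If there are fewer than $N$ breakpoints, stop; by (2), $\Phi_\alpha$ is unbounded below. Otherwise let $\Theta$ be the $N$th smallest breakpoint.
4. Choose $f$ among the edges having a breakpoint at $\Theta$. The choice is arbitrary if $\Theta>0$, and is made by MCR if $\Theta=0$.
5. Pivot, and return to Step 2.

**Theorem 3.** *With positive capacities and breakpoints as in Section 3, the Network Penalty algorithm is finite, for every $\alpha>0$, every starting basis and every choice of entering edges.*

**Proof.** If $\Theta>0$, at most $N-1$ breakpoints are less than $\Theta$. By (2), the slope of $\Phi_\alpha$ along the step is at most $c'p+(N-1)\alpha<0$. So a non-degenerate pivot lowers $\Phi_\alpha(x)$. This value depends only on the basis and is unchanged by degenerate pivots, so there are finitely many non-degenerate pivots.

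During a sequence of degenerate pivots, $x$ and hence $c'$ are fixed, and the candidates for $f$ are exactly the blocking edges. By the Lemma with $d=c'$, the sequence is finite. □

To solve (NFP), the method of [9] runs this algorithm for finitely many increasing values of $\alpha$, so it too is finite.

## 6. Two Examples

These examples play no part in the proofs. They show that our two conventions take nothing away from the theorem, since it is false without either of them.

**Example 1 (edges moving inwards).** Take two vertices joined by two oppositely directed edges, each of cost $-1$ and capacity $1$. Let $b=0$ and $\alpha=2$, and put one edge in $T$ and the other in $L$. Then $x=0$, $c'p=-2$ and $N=1$. If the forward tree edge were given a breakpoint at $0$, it would be the only candidate to leave. The two edges would then exchange places for ever.

**Example 2 (an edge of capacity zero).** The three-vertex core of this example is in the style of the cycling examples of [6, 7]. Take vertices $r,a,0,1,2$, with $b=0$ and $\alpha=1$. Write $ij$ for an edge from $i$ to $j$. The edges are:

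- $ij^+$ of cost $1$ and $ij^-$ of cost $-1$, for each ordered pair of distinct $i,j\in\{0,1,2\}$;
- $0r$, $1r$, $2r$ and $a0$, of cost $0$;
- $ra$, of cost $-1$.

The edge $a0$ has capacity $0$, and all others have capacity $1$.

Start with $T=\{a0,\,0r,\,01^-,\,02^+\}$ and $U=\emptyset$. Then $x=0$, and $w$ equals $1$ on $a0$ and $0r$ and $0$ elsewhere. Let $ra$ enter. The only blocking edge is $a0$, and $\lambda=-1$. Afterwards the tree is $\{ra,\,0r,\,01^-,\,02^+\}$, and $w$ vanishes except on $ra$. MCR now gives the following degenerate pivots, each with $cp=-1$ and $\lambda=0$.

| entering | $1r$ | $12^+$ | $02^-$ | $10^+$ | $12^-$ |
|---|---|---|---|---|---|
| leaving | $0r$ | $02^+$ | $01^-$ | $12^+$ | $02^-$ |

The resulting tree $\{ra,\,1r,\,12^-,\,10^+\}$ is the preceding one with the labels $0,1,2$ increased by $1$ modulo $3$. Repeating the five pivots twice more, with shifted labels, returns to the same basis and the same $w$. Thus both algorithms can cycle.
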